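# Credible bands in regression cover a time change of the true function

Claude

*Autonomous unpublished manuscript*

**Abstract**

An adaptive credible band can fail to contain the true regression function. We ask what such a band still says about the function. For the scaled Brownian motion prior we show that an uninflated band of credible level $\eta\ge 0.95$ contains a monotone time change of the true function with frequentist probability at least $\eta$. This holds for every sample size and for a data-based choice of the scale, without smoothness or self-similarity conditions. The time change is within an observable distance of the identity. Thus the band may omit peaks, but the peaks that it shows exist. Among Gaussian priors, coverage up to a time change characterises those with independent increments. For both rougher and smoother series priors we exhibit a fixed unimodal function for which the adaptive band shows a false mode with probability tending to one.

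*AMS (2000) subject classification.* 62G15, 62G08, 60G15.

*Keywords and phrases.* Credible band, Coverage, Time change, Maximum principle, Nonparametric Bayes

## 1 Introduction and main results

Let the observations $\mathbf Y_n=(Y_1,\dots,Y_n)^T$ follow the regression model

$$Y_i=f(x_i)+\varepsilon_i,\qquad x_i=i/n_+,\qquad n_+=n+1/2,\tag{1.1}$$

with independent standard normal errors. As in Sniekers and van der Vaart (2020), the prior on $f:[0,1]\to\mathbb R$ is the law of $\sqrt c\,W$, for a standard Brownian motion $W$ and a scale $c>0$. Write $\hat f_{n,c}$ for the posterior mean and $w_n(c)$ for the posterior $\eta$-quantile of $\sup_{x\in J}|f(x)-\hat f_{n,c}(x)|$. This quantile does not depend on the data. The *credible band* with inflation factor $L$ is

$$C_n(c,L)=\Big\{g:\ \sup_{x\in J}|g(x)-\hat f_{n,c}(x)|<Lw_n(c)\Big\}.\tag{1.2}$$

We take $J=[0,1]$ unless stated otherwise. When $J$ is the set of design points, we denote the band by $C_n^d(c,L)$.

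The scale is usually estimated. Let $U_n$ be the covariance matrix of $W$ at the design points and $\Sigma_{n,c}=I+cU_n$. The likelihood-based and risk-based empirical Bayes estimators $\hat c_n$ minimise, respectively,

$$\log\det\Sigma_{n,c}+\mathbf Y_n^T\Sigma_{n,c}^{-1}\mathbf Y_n,\qquad \operatorname{tr}\big((I-\Sigma_{n,c}^{-1})^2\big)-\operatorname{tr}\big(\Sigma_{n,c}^{-2}\big)+\mathbf Y_n^T\Sigma_{n,c}^{-2}\mathbf Y_n\tag{1.3}$$

over $I_n=[(\log n)/n,\ n/\log n]$.

Sniekers and van der Vaart (2020) prove that $C_n(\hat c_n,L)$ has asymptotic coverage for large $L$ if $f$ is self-similar and has matching Hölder regularity, and they treat random series as well. They also give a self-similar function with a cusp that the band misses. Some failure is unavoidable, as honest adaptive bands do not exist (Low, 1997). Since the user of a band cannot verify the conditions, it matters *how* the band fails when it does. Can it only smooth away features of $f$, or can it also display features that $f$ does not have?

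Call any nondecreasing map $\tau:[0,1]\to[0,1]$ a *time change*. Jumps are allowed, so $f\circ\tau$ may skip parts of $f$. However, it takes only values that $f$ takes, and in the same order. Let $C_0$ be the set of continuous functions on $[0,1]$ with $f(0)=0$, which is the support of the prior. With $\operatorname{osc}g=\sup g-\inf g$, define

$$m_n(c)=2n_+\operatorname{arsinh}\sqrt{\frac{c}{4n_+}},\qquad \Delta_n(c)=\frac1{m_n(c)}\Big[10+\log\Big(1+\frac{\operatorname{osc}\hat f_{n,c}}{w_n(c)}\Big)\Big].\tag{1.4}$$

The number $1/m_n(c)\approx(cn)^{-1/2}$ is the bandwidth of the posterior mean, and $\Delta_n(c)$ can be computed from the data.

**Theorem 1 (Coverage up to a time change).** *Let $n\ge1$ and $0.95\le\eta<1$. There is an event of probability at least $\eta$, depending on the errors only, on which the following holds. For every $f\in C_0$ and every $c\in(0,n/4]$ there is a time change $\tau$ with*

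$$f\circ\tau\in C_n(c,1),\qquad \sup_x|\tau(x)-x|\le\Delta_n(c).$$

The proof is given in Section 5.

Because the statement is simultaneous in $c$, the scale may be chosen in any way, including by looking at the bands. For $n\ge55$ the range of scales contains $I_n$. The theorem then applies to both empirical Bayes bands, and to the hierarchical Bayes band of Sniekers and van der Vaart (2020), which is a union of the $C_n(c,L)$.

The condition $f(0)=0$ only reflects that the prior is tied down at the origin. Changing $f$ on $[0,x_1)$ does not affect the data. Hence for a general continuous $f$ the function $f\circ\tau$ lies in the band at all $x\ge x_1+\Delta_n(c)$.

The theorem justifies reading features from a picture of the band. If the band forces a pattern of rises and falls, then $f$ goes through that pattern, at the heights shown and within $\Delta_n(\hat c_n)$ of the locations shown. In particular, with probability at least $\eta$,

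$$\Psi(f)\ge\inf\{\Psi(g):g\in C_n(\hat c_n,1)\},$$

simultaneously for all functionals $\Psi$ that cannot be increased by a time change. Examples are the number of modes, the maximum, the total variation, the largest drop and the number of upcrossings of any interval. For nondecreasing $f$ we also obtain ordinary coverage after a horizontal enlargement: $\hat f(x-\Delta)-w<f(x)<\hat f(x+\Delta)+w$ on $[\Delta,1-\Delta]$.

We do not know whether the bounds $0.95$ and $n/4$ are needed. Asymptotically the credible level plays no role and the band may even be shrunk.

**Theorem 2 (Asymptotic coverage).** *Let $\eta\in(0,1)$ and $L>1/\sqrt2$, and let $J\supset[1/2,3/4]$ be an interval that may depend on $n$. There are events of probability tending to one on which, for every $f\in C_0$ and every $c\in I_n$, the band $C_n(c,L)$ contains a time change of $f$.*

This includes the bands of Sniekers and van der Vaart (2020), which omit shrinking neighbourhoods of $0$ and $1$, at the value $L=1$ that they recommend for practice.

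These conclusions are special to Brownian motion. In the next theorem the design $0<x_1<\dots<x_n\le1$ is arbitrary, and the prior on $(f(x_1),\dots,f(x_n))$ is $N(0,cU)$ for any positive definite $U$. The *increments* are $f(x_1),\ f(x_2)-f(x_1),\dots,f(x_n)-f(x_{n-1})$.

**Theorem 3 (Characterisation).** *Let $\eta\in(0,1)$.*

*(i) If the increments are independent under the prior, then for every fixed $c>0$ and $f\in C_0$ the band $C_n^d(c,1)$ contains a time change of $f$ with probability at least $\eta$.*

*(ii) If they are not, then for every sufficiently large $c$ and every $L$, the infimum over $f\in C_0$ of the probability that $C^d_n(c,L)$ contains a time change of $f$ is zero.*

The proof of (ii) uses large signals, but the failure also occurs for a fixed function and an estimated scale. Return to the design in Eq. 1.1, and replace $W$ by

$$W^\alpha=\sum_{j=1}^\infty\omega_j^{-1/2-\alpha}Z_je_j,\qquad e_j(x)=\sqrt2\sin(\omega_jx),\qquad\omega_j=(j-\tfrac12)\pi,\tag{1.5}$$

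for independent standard normal $Z_j$ and $\alpha>0$. Brownian motion is the case $\alpha=1/2$.

A function $g$ has a *valley of depth* $d>0$ if $g(x')+d\le g(x)\wedge g(x'')$ for some $x<x'<x''$. It is *unimodal* if it has no valley. Time changes of a unimodal function are unimodal.

**Theorem 4 (False modes).** *Consider the prior $\sqrt c\,W^\alpha$ with $\alpha\ne1/2$, and let $\hat c_n$ minimise either criterion in Eq. 1.3 over $[(\log n)/n,\ n^{2\alpha}/\log n]$. There is a Hölder continuous, unimodal $f\in C_0$ such that, for every $L$ and $\eta\in(0,1)$,*

$$\Pr\nolimits_f\big(C_n(\hat c_n,L)\text{ contains a unimodal function}\big)\to0.$$

*If $\alpha>1/2$, then $f$ can be taken nondecreasing.*

Earlier frequentist results on credible bands include Castillo and Nickl (2014), Yoo and Ghosal (2016), Ray (2017), Yang et al. (2017) and Yoo and van der Vaart (2017). They concern coverage of $f$ itself, and give asymptotic guarantees under known smoothness or a form of self-similarity. Theorem 1 has a weaker conclusion, but needs neither these conditions, nor asymptotics, nor inflation.

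The closest work is on frequentist methods designed for one-sided statements. Donoho (1988) introduced lower confidence bounds for functionals such as the number of modes. Dümbgen and Spokoiny (2001) and Davies et al. (2009) obtain finite-sample statements of this kind from multiscale tests. Genovese and Wasserman (2008) distinguish conservative from liberal failures of a band, and construct bands that cover $f$ or a projection of $f$. Chaudhuri and Marron (2000) make inference on the smoothed versions of $f$ at all bandwidths at once, and we follow them in passing through the smoothed function. Our point is that the unmodified Bayesian band already has a guarantee of this type, at its own credible level. The guarantee covers heights, order and locations together, and it singles out the Brownian prior.

Section 2 shows that the expected posterior mean is a time change of $f$. Section 3 bounds the width of the band from below, and Section 4 bounds the noise from above. Sections 5 and 6 prove Theorems 1–3, and Section 7 proves Theorem 4. Two technical lemmas are collected in Section 8.

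We write $\|\cdot\|$ for the uniform norm on $[0,1]$ or $\mathbb R^n$ and for the induced operator norm, and $\bar\Phi$ for the standard normal tail function. The notation $\lesssim$ hides constants that do not depend on $n$ or $c$.

## 2 Posterior mean

In Sections 2–5 we use the abbreviations

$$\theta=\frac c{n_+},\quad m=m_n(c),\quad a=\frac m{n_+},\quad b=\tanh\frac a2,\quad\mu=\tanh m,\quad\sigma^2=\sigma^2(c)=b\mu.$$

They satisfy $\theta=2\cosh a-2=2b\sinh a$, $\ b^2=\theta/(\theta+4)$ and $c\,da/dc=b$. If $c\le n/4$, then $a\le1/2$ and $b^2\le1/17$.

We have $U_n^{-1}=n_+Q$, where $(Qg)_i=2g_i-g_{i-1}-g_{i+1}$, with the conventions $g_0=0$ and $g_{n+1}=g_n$. At the design points the posterior has mean $S_c\mathbf Y_n$ and covariance matrix

$$S_c=\theta(\theta I+Q)^{-1}.$$

This tridiagonal structure was also used by Sniekers and van der Vaart (2015b). The function $\hat f_{n,c}$ is a linear combination of the functions $x\wedge x_i$. Hence it vanishes at $0$, is linear between design points and is constant on $[x_n,1]$.

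Set $g=\mathrm E_f\hat f_{n,c}$ and $T(c)=S_c\varepsilon$. Then $\|\hat f_{n,c}-g\|=\|T(c)\|$, and the values $g_i=g(x_i)$ solve

$$g_{i+1}-2g_i+g_{i-1}=\theta\big(g_i-f(x_i)\big),\qquad i=1,\dots,n.\tag{2.1}$$

It is classical that matrices such as $S_c$ do not increase the number of sign changes (Karlin, 1968). We need a more precise statement, which follows from the maximum principle for Eq. 2.1.

**Proposition 5.** *For every $f\in C_0$, $c>0$ and $\epsilon\ge0$ there is a time change $\tau$ with $\|f\circ\tau-g\|\le\epsilon$. If $\epsilon>0$, it can be chosen so that*

$$\sup_x|\tau(x)-x|\le\frac1m\Big[3a+\log\Big(2+\frac{2\operatorname{osc}g}\epsilon\Big)\Big].$$

PROOF. Rescale the axis by $n_+$, so that the design points are $1,\dots,n$. Starting from $0$, divide $[0,n]$ into runs on which $g$ is alternately nondecreasing and nonincreasing, extending each run as far as possible. Their endpoints are integers.

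At the right end of a nondecreasing run the left side of Eq. 2.1 is nonpositive, so that $f\ge g$ there. Likewise $f\le g$ at the right end of a nonincreasing run, while $f(0)=g(0)$. Thus on a nondecreasing run $[k,l]$,

$$f(k)\le g(k)\le g(l)\le f(l).$$

For $x\in[k,l]$ define

$$\rho(x)=\max\{t\in[k,x]:f(t)\le g(x)+\epsilon\},\qquad\tau(x)=\min\{t\in[\rho(x),l]:f(t)\ge g(x)-\epsilon\}.$$

The first set contains $k$ and grows with $x$. The second contains $l$ and shrinks with $x$. Hence $\tau$ is a nondecreasing map of $[k,l]$ into itself, and $|f(\tau(x))-g(x)|\le\epsilon$ by the continuity of $f$. On nonincreasing runs apply the same construction to $-f$ and $-g$. Concatenate the maps, using either value at a common endpoint, and put $\tau(x)=\tau(n)$ for $x>n$. This proves the first assertion.

Consider again a nondecreasing run. If $\rho(x)<x$, then $\tau(x)=\rho(x)$ and $f>g(x)+\epsilon$ on $(\tau(x),x]$. Otherwise $\tau(x)\ge x$ and $f<g(x)-\epsilon$ on $[x,\tau(x))$. The two cases are mirror images, and we treat the second.

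Let $i=\lceil x\rceil$ and $j=\lceil\tau(x)\rceil$, so that $\tau(x)-x\le j-i+1$. We may assume $j>i$. The numbers $d_r=g_r-g(x)+\epsilon$ satisfy $d_{i+1}\ge d_i\ge\epsilon$ and, by Eq. 2.1,

$$d_{r+1}-2d_r+d_{r-1}\ge\theta d_r,\qquad i<r<j.$$

The sequence $\epsilon\cosh(a(r-i-1))$ satisfies this relation with equality. The difference of the two sequences is nonnegative at $r=i+1$, and so is its increment from $i$ to $i+1$. By induction both remain nonnegative up to $r=j$. Therefore

$$\epsilon\cosh\big(a(j-i-1)\big)\le d_j\le\epsilon+\operatorname{osc}g,$$

and $\tau(x)-x\le2+a^{-1}\log(2+2\operatorname{osc}g/\epsilon)$. For $x>n$ the displacement is larger by at most $1/2$. Dividing by $n_+$ gives the bound. ∎

## 3 Posterior spread and quantiles

Let $u_1$ and $u_2$ be the polygons with values $\sinh(ai)$ and $\cosh(m-ai)$ at $i/n_+$, for $i=0,\dots,n+1$. For $0<t\le m$ put

$$R(t)=\frac{\sinh t}{\cosh(m-t)},\qquad V(t)=\frac{2\sinh t\cosh(m-t)}{\sinh m}=1+\frac{\sinh(2t-m)}{\sinh m}.$$

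The function $V$ increases from $0$ to $2$ and has average $1$. The function $\psi=\frac12\log R$ has derivative $\psi'=1/(\mu V)$.

We also use $H_\zeta(v)=v^{-1}e^{-\zeta/v}$. This function is increasing on $(0,\zeta]$, convex on $(0,\zeta/(2+\sqrt2)]$ and concave on $[\zeta/(2+\sqrt2),\zeta]$.

**Lemma 6.** *The posterior covariance of $f(x)$ and $f(x')$, for $x\le x'$, is $2b\,u_1(x)u_2(x')/\cosh m$. In particular,*

$$(S_c)_{ij}=\frac{2b\sinh(ai)\cosh(m-aj)}{\cosh m},\qquad i\le j.\tag{3.1}$$

*Moreover, $c\mapsto\sigma^2(c)$ is increasing and concave, with $\sigma^2(0)=0$.*

PROOF. The posterior covariance is the reproducing kernel for the square norm $c^{-1}\int g'^2+\sum_ig(x_i)^2$ on functions vanishing at $0$. It is therefore the Green function of $-c^{-1}d^2/dx^2+\sum_i\delta_{x_i}$, with a Dirichlet condition at $0$ and a Neumann condition at $1$. Both polygons solve the homogeneous equation, with $u_1(0)=0$ and $u_2'(1)=0$. Their Wronskian is $n_+\sinh a\cosh m=c\cosh m/(2b)$. This gives the formula.

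Summing the diagonal of Eq. 3.1 gives $n_+\sigma^2=\operatorname{tr}S_c+b^2/2$. The right side is a positive combination of functions $\theta/(\theta+q)$ with $q>0$, which proves the last assertion. ∎

Define $\xi=\xi(c)$ by $w_n(c)=\sigma\sqrt{2\xi}$.

**Proposition 7.** *(i) If $J=[0,1]$ and $1-\eta=0.05e^{-s}$ with $s\ge0$, then for all $n$ and $c$,*

$$\xi\ge5.02+\tfrac53s\qquad\text{and}\qquad\xi\ge s+\log(29m).$$

*(ii) If $J\supset[1/2,3/4]$ and $n\ge16$, then $e^\xi\ge3m/(32|\log\eta|)$ for all $c$ and $\eta$.*

PROOF. By Lemma 6 the centered posterior can be represented as

$$\mathcal G(x)=\sqrt{2b/\cosh m}\;u_2(x)\,W\big(u_1(x)/u_2(x)\big).$$

The vector $(\sinh t,\cosh(m-t))$ is a linear image of $(e^t,e^{-t})$. A convex combination of two vectors of the latter form has coordinate product at least one. Consequently

$$\big(u_1(x),u_2(x)\big)=\varrho\,\big(\sinh t,\cosh(m-t)\big)$$

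for some $\varrho\ge1$ and some $t=t(x)$ with $|t-mx|\le a$. The map $t(x)$ increases continuously from $0$ to $m$, because $u_1(1)/u_2(1)=\sinh m$. With $O(r)=e^{-r}W(e^{2r})$ the stationary Ornstein–Uhlenbeck process, we obtain

$$|\mathcal G(x)|\ge\sigma\sqrt{2/\sinh m}\,\cosh(m-t)\,|W(R(t))|=\sigma\sqrt{V(t)}\,|O(\psi(t))|.\tag{3.2}$$

We first bound the hyperbolic cosine below by one. For $J=[0,1]$, Brownian scaling and the reflection principle give

$$1-\eta\ge\Pr\big(\|W\|\ge\sqrt\xi\big),\qquad\Pr(\|W\|\ge z)\ge4\bar\Phi(z)-4\bar\Phi(3z).$$

Now $4\bar\Phi(\sqrt{5.02})>0.0501$ and $\bar\Phi(3z)\le e^{-4z^2}\bar\Phi(z)$. By Mills' inequality, $-d\log\bar\Phi(z)/d(z^2)\le(1+z^{-2})/2\le3/5$ for $z^2\ge5$. Hence $\Pr(\|W\|\ge z)>0.05e^{-s}$ at $z^2=5.02+5s/3$. This proves the first bound.

Next we apply Lemma 11 to the right side of Eq. 3.2, and find

$$|\log\eta|\ge\frac3{2\mu}\int_{t(J)}H_\xi(V(t))\,dt.\tag{3.3}$$

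For $\xi\ge5$ the function $H_\xi$ lies above its tangent at $1$ on all of $(0,2]$. Indeed, it is convex up to a point beyond $1$ and concave afterwards, and at $2$ the claim reads $e^{\xi/2}\ge2\xi$. Since $V$ has average $1$, the integral over $[0,m]$ is at least $me^{-\xi}$. Together with $|\log\eta|\le0.0513e^{-s}$ this proves the second bound.

In (ii) the set $t(J)$ contains $[m/2+a,\ 3m/4-a]$. This interval has length at least $m/8$, and on it $H_\xi(V)\ge e^{-\xi}/2$. Insert this in Eq. 3.3. ∎

## 4 Centered posterior mean

The next lemma uses the crossing method of Hunter (1976) and Naiman (1986). The length of the normalised noise process turns out to be bounded by the same clock $\psi$ that governs the posterior. Put

$$v_0=\frac{1+b^2}2,\qquad\nu=\nu(m)=1-\frac{2m}{\sinh2m}.$$

**Lemma 8.** *Let $c\le n/4$, so that $v_0\le0.53$, and let $\zeta\ge4.5$. Then*

$$\Pr\big(\|T(c)\|\ge\sigma\sqrt{2\zeta}\big)\le\tfrac12e^{-\zeta}+0.41\,\frac m\mu\,e^{-\zeta/v_0},\tag{4.1}$$

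$$\Pr\big(\|T(c)\|\ge\sigma\sqrt{2\zeta}\big)\le\frac m{2\mu}H_\zeta(\nu).\tag{4.2}$$

PROOF. The covariance matrix of $T=T(c)$ is $S_c^2=S_c-c\,dS_c/dc$. Differentiating Eq. 3.1 gives $\operatorname{var}T_i=\sigma^2v(ai)$, where, with $y=m-t$,

$$v(t)=v_0V(t)+\frac{2b}a\,\frac{y\sinh^2t-t\cosh^2y}{\sinh m\cosh m}.$$

We have $v(0)=0$ and, since $2b\le a$,

$$v'(t)=\Big(1+b^2-\frac{2b}a\Big)\frac{\cosh(t-y)}{\sinh m}+\frac{2b}a\,\frac{y\sinh2t+t\sinh2y}{\sinh m\cosh m}>0.$$

Summing the squares of the last row of $S_c$ gives $v(an)=1-2n_+\sinh a/\sinh2m\le\nu<1$.

The inequality $\sinh t\le e^{-y}\sinh m$ yields

$$v\le\Big(v_0+\frac y{e^{2y}+1}\Big)V\le(v_0+0.14)V,\qquad v\le v_0V+\mu ye^{-2y}.\tag{4.3}$$

As $\int_0^m(V-1)_+\,dt=\frac12\tanh(m/2)\le\mu/2$, the last bound implies

$$\int_0^m(v-v_0)_+\,dt\le\mu\Big(\frac{v_0}2+\frac14\Big)\le0.515\,\mu.\tag{4.4}$$

Fix $i<n$. The variables $P=\sum_{j\le i}\sinh(aj)\varepsilon_j$ and $P'=\sum_{j>i}\cosh(m-aj)\varepsilon_j$ are independent. By Eq. 3.1, $T_k$ is a positive multiple of $P+R(ak)P'$ for both $k=i$ and $k=i+1$. For any $\kappa>0$ the derivative of $\arctan(\kappa R)$ with respect to $\log R$ is at most $1/2$. Hence the angle $\varphi_i=\arccos\operatorname{corr}(T_i,T_{i+1})$ satisfies

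$$\varphi_i\le\psi(a(i+1))-\psi(ai).$$

Let $z=\sigma\sqrt{2\zeta}$. Because $v$ is increasing, the event $T_i\ge z>T_{i+1}$ implies that the standardised variables lie on opposite sides of the level $\sqrt{2\zeta/v(ai)}$, the first one above it. Interpolate them along a great circle, which has length $\varphi_i$. By Rice's formula the expected number of downcrossings of this level is $(\varphi_i/2\pi)e^{-\zeta/v(ai)}$.

Considering the last index with $T_i\ge z$, and then $-T$, we conclude that

$$\Pr(\|T\|\ge z)\le2\bar\Phi\big(\sqrt{2\zeta/\nu}\big)+\frac1\pi\int_a^{an}e^{-\zeta/v}\,d\psi\le0.266\,e^{-\zeta/\nu}+\frac{v_0+0.14}{\pi\mu}\int_a^{an}H_\zeta(v(t))\,dt.$$

The second step uses Mills' inequality, $\psi'=1/(\mu V)$ and Eq. 4.3.

Eq. 4.2 follows from $H_\zeta(v)\le H_\zeta(\nu)$, $\ m/\mu\ge1$ and $0.266+0.67/\pi<1/2$. For Eq. 4.1 we use convexity on $(0,1]$:

$$H_\zeta(v)\le H_\zeta(v_0)+\frac{(v-v_0)_+}{1-v_0}\,e^{-\zeta}.$$

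Now apply Eq. 4.4, and note that $0.67\cdot0.515/(0.47\pi)<0.234$ and $(v_0+0.14)/(\pi v_0)<0.41$. ∎

No chaining in $c$ is needed, as the noise at intermediate scales can be bounded deterministically.

**Lemma 9.** *The function $c\mapsto\|T(c)\|$ is nondecreasing. If $c_1\le c\le c_2\le(2c_1)\wedge(n/4)$, then*

$$\frac{\|T(c)\|}{\sigma(c)}\le1.0491\max_{j=1,2}\frac{\|T(c_j)\|}{\sigma(c_j)}.$$

PROOF. Extend a vector to $\mathbb Z$ so that it is odd about $0$ and symmetric about $n_+$. Then $S_c$ acts as convolution with the probability density $p_a(j)=be^{-a|j|}$. In particular $\|S_c\|\le1$. The first assertion now follows from the resolvent identity

$$S_c=\Big[\frac cdI+\Big(1-\frac cd\Big)S_c\Big]S_d,\qquad c\le d.\tag{4.5}$$

The derivative $\partial_ap_a(j)$ sums to zero and changes sign once as a function of $|j|$. Also $\sum_{|i|\ge j}p_a(i)=e^{-a(j-1/2)}/\cosh(a/2)$ for $j\ge1$. Therefore, for $a\le1/2$,

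$$\Big\|c\frac{dS_c}{dc}\Big\|\le2b\max_{j\ge1}\Big(j-\frac12+\frac b2\Big)e^{-a(j-1/2)}\le\frac{2b}ae^{ab/2-1}\le e^{-15/16}<0.4.$$

Hence $\|S_c-S_{c_1}\|\le0.4\log(c/c_1)$.

Write $c=Ac_1+(1-A)c_2$. Applying Eq. 4.5 to $c$ and to $c_1$, with $d=c_2$, gives

$$T(c)=AT(c_1)+(1-A)T(c_2)+\Big(1-\frac c{c_2}\Big)(S_c-S_{c_1})T(c_2).$$

By Lemma 6 the function $\sigma$ is concave and $\sigma(c_2)\le\sqrt{c_2/c}\,\sigma(c)$. With $\ell=\log(c_2/c)\in[0,\log2]$, the asserted inequality thus holds with the constant

$$1+0.8\sinh(\ell/2)(\log2-\ell)\le1+\frac{0.4\,\ell(\log2-\ell)}{\sqrt2\log2}\le1+\frac{0.1\log2}{\sqrt2}<1.0491.\qquad∎$$

## 5 Proof of Theorems 1 and 2

**Proposition 10.** *If $J=[0,1]$ and $\eta\ge0.95$, then for every $n$,*

$$\Pr\big(\|T(c)\|<0.999\,w_n(c)\text{ for all }c\in(0,n/4]\big)\ge\eta.$$

PROOF. Write $1-\eta=0.05e^{-s}$. For $k\in\mathbb Z$ let $c_k$ be the minimum of $n/4$ and the solution of $m_n(c)=1.4^k$. Since $d\log c/d\log m=a/b\le2.05$ for $a\le1/2$, we have $c_k\le1.4^{2.05}c_{k-1}\le2c_{k-1}$. Define

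$$\zeta_k=4.55+1.5s+0.3(k-6-2s)_+.$$

If $c_{k-1}<c\le c_k$, then $m_n(c)\ge1.4^{k-1}$, and we claim that $\zeta_k\le0.9065\,\xi(c)$. For $k\le6+2s$ this follows from the first bound in Proposition 7(i). For larger $k$ we have $\zeta_k=4.55+0.9s+0.3(k-6)$, whereas the second bound gives $\xi(c)\ge5.02+s+(k-6)\log1.4$.

Suppose that $\|T(c_k)\|<\sigma(c_k)\sqrt{2\zeta_k}$ for every $k$. Since $\zeta_k$ is nondecreasing, Lemma 9 gives, for all $c\le n/4$,

$$\|T(c)\|\le1.0491\sqrt{0.9065}\;w_n(c)<0.999\,w_n(c).$$

It remains to sum the probabilities of the exceptional events. We replace $v_0$ by $0.53$ in Lemma 8. Both bounds are then increasing in $m$, so we may evaluate them at $m=1.4^k$.

For $k\le1$ we use Eq. 4.2. Here $m/(2\mu)<0.8$, while $\nu(1.4)<0.66$, $\ \nu(1)<0.45$ and $\nu(m)\le2m^2/3$. The term $k=1$ is less than $0.0013e^{-s}$, and the other terms add up to less than $0.0001e^{-s}$.

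For $k\ge2$ we use Eq. 4.1. For $x\ge0$ we have

$$\sum_{j\ge0}e^{-0.3(j-x)_+}\le x+\frac1{1-e^{-0.3}},$$

with equality at the integers and by convexity in between. Taking $x=4+2s$, we see that the first terms contribute at most

$$\tfrac12e^{-4.55-1.5s}(7.86+2s)\le0.0416\,e^{-s}.$$

In the second terms $0.41\,m/\mu\le0.43\cdot1.4^k$. We split the sum at $k=6+2s$ into two geometric series, and find that these terms contribute at most

$$0.43\cdot1.4^{6+2s}\,e^{-(4.55+1.5s)/0.53}\Big(\frac1{1-1/1.4}+\frac1{1-1.4e^{-0.3/0.53}}\Big)\le0.0051\,e^{-s}.$$

The total is at most $0.0481e^{-s}<1-\eta$. ∎

To prove Theorem 1, work on the event of Proposition 10 and apply Proposition 5 with $\epsilon=0.001\,w_n(c)$. Then

$$\|f\circ\tau-\hat f_{n,c}\|\le\epsilon+\|T(c)\|<w_n(c).$$

Furthermore $\operatorname{osc}g\le\operatorname{osc}\hat f_{n,c}+2w_n(c)$ and $3a+\log4002<10$. Hence the displacement is at most $\Delta_n(c)$.

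For Theorem 2, choose $q>1$ with $\beta:=L^2/q>1/2$. Let $c_k=q^k(\log n)/n$ and $m_k=m_n(c_k)$, for $k\ge0$ up to the first $c_k$ beyond $I_n$. Then $m_k\asymp q^{k/2}\sqrt{\log n}$. For $c\in[c_{k-1},c_k]$, Lemmas 6 and 9 and Proposition 7(ii) give

$$\|T(c)\|\le\|T(c_k)\|,\qquad L^2w_n^2(c)\ge2\sigma^2(c_k)\,\beta\,\big(\log m_k-O(1)\big).$$

By Eq. 4.1, the probability that $\|T(c)\|\ge Lw_n(c)$ for some $c\in I_n$ is bounded by a multiple of

$$\sum_k\big(m_k^{-\beta}+m_k^{1-\beta/v_0}\big).$$

This tends to zero, since $v_0\to1/2$ uniformly in $k$. Proposition 5 with $\epsilon=0$ completes the proof.

## 6 Proof of Theorem 3

At the design points the posterior has mean $S\mathbf Y_n$ and covariance $S=(I+c^{-1}U^{-1})^{-1}$. Write $\mathbf f$ for the vector of values $f(x_i)$, and put $x_0=0$.

Suppose that the increments are independent. Then

$$(U^{-1}g)_i=\beta_i(g_i-g_{i-1})+\beta_{i+1}(g_i-g_{i+1}),$$

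with $\beta_1,\dots,\beta_n>0$, $\ \beta_{n+1}=0$ and $g_0=0$. The vector $g=S\mathbf f$ satisfies $\mathbf f-g=c^{-1}U^{-1}g$. Thus $f\ge g$ at the right end of each nondecreasing run of $g$, and $f\le g$ at the right end of each nonincreasing run. The first part of the proof of Proposition 5 used nothing else, so $g_i=f(\tau(x_i))$ for some time change $\tau$. Since $S-S^2$ is nonnegative definite, the inequality of Anderson (1955) shows that $g$ lies in the band with probability at least $\eta$. This proves (i).

The argument for (ii) resembles the derivation of scale spaces from the non-enhancement of local extrema (Lindeberg, 1990). Suppose that the infimum is positive along a sequence $c\to\infty$, for some $L$ that may depend on $c$. Take any $\mathbf f$ with nonzero increments $d_1,\dots,d_n$, and let $f\in C_0$ be its polygon, constant after $x_n$. The set

$$K=\{(f(t_1),\dots,f(t_n)):0\le t_1\le\dots\le t_n\le1\}$$

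is compact. If the true function is $Mf$, then coverage up to a time change implies that $S\mathbf f$ is within distance $(\|S\varepsilon\|+Lw_n(c))/M$ of $K$. Letting $M\to\infty$ shows that $g=S\mathbf f\in K$, say $g_i=f(t_i)$, with $t_0=0$.

Let $[x_{i_{l-1}},x_{i_l}]$, for $l=1,\dots,r$, be the maximal intervals on which $f$ is strictly monotone. For large $c$ the increments of $g$ have the same signs as those of $\mathbf f$. Hence $[t_{i_{l-1}},t_{i_l}]$ has a nondegenerate intersection with one of these intervals that has the same direction as the $l$th.

The directions alternate, so the index of this interval increases strictly with $l$. It must therefore equal $l$. It follows that $t_{i_l}>x_{i_{l-1}}$, and $t_{i_l}<x_{i_{l+1}}$ if $l<r$. If $x_i$ is a local maximum of $f$, we conclude that $g_i\le f(x_i)$, and hence

$$(U^{-1}\mathbf f)_i=\lim c\,\big(f(x_i)-g_i\big)\ge0.$$

The left side is a linear form in $d_1,\dots,d_n$. It is nonnegative whenever $d_i>0>d_{i+1}$ (only $d_n>0$ if $i=n$), whatever the nonzero values of the other increments. So it does not involve the other increments.

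Thus the symmetric matrix $U^{-1}$ is tridiagonal, and all its rows except the first sum to zero. Such a matrix has quadratic form $\sum_j\beta_jd_j^2$, where $\beta_1$ is the first row sum and $\beta_j=-(U^{-1})_{j-1,j}$ for $j\ge2$. Hence the increments are independent, which proves (ii).

## 7 Counterexample

In this section we prove Theorem 4. Put $p=1+2\alpha\ne2$ and $h=(cn_+)^{-1/p}$. Let $k$ be the function with Fourier transform $1/(1+|\omega|^p)$, and let $k_h=h^{-1}k(\cdot/h)$. The properties of $k$ are listed in Lemma 12.

For $p>2$ false modes come from the negative lobes of $k$. For $p<2$ they come from its heavy tails, as suggested by the theorem of Ibragimov (1956) that only log-concave kernels preserve unimodality. We need a single function that produces a false mode at every bandwidth.

**A local profile.** We construct $\gamma\in(0,1/2)$ and a unimodal function $F$ on $\mathbb R$, smooth away from $0$ and with $F(4x)=4^\gamma F(x)$, such that $k_h*F$ has a valley for every $h>0$.

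Let $p>2$. The function $K(x)=\int_{-\infty}^xk$ decreases somewhere, say $K(x')<K(x)$ with $x<x'$. As $K(-x)=1-K(x)$, also $K(-x)<K(-x')$, and one of $K(x')$ and $K(-x)$ is less than $1/2$. Since $K(\infty)=1$, the function $K$ has a valley. For $F(x)=x_+^\gamma$ we have $k*F\to K$ pointwise as $\gamma\downarrow0$. Thus $k*F$ has a valley for small $\gamma$, and by homogeneity so has every $k_h*F$.

Let $p<2$. Take $\gamma=1/4$ and a smooth function $\chi\ge0$ supported in $[1,2]$ with $\chi(3/2)>0$. Define $F(x)=-A|x|^\gamma$ for $x\le0$, and continue $F$ by

$$F'(x)=-\sum_{l\in\mathbb Z}4^{l(\gamma-1)}\chi(4^{-l}x),\qquad x>0.$$

Then $k_h*F'(3/2)\to F'(3/2)<0$ as $h\to0$. On the other hand $F'=0$ on $[2,4]$, and $k_h(z)\asymp h^p|z|^{-1-p}$ for $|z|\ge1\ge h$. Hence

$$k_h*F'(3)\ge h^p(C_1A-C_2),$$

with positive constants that do not depend on $A$ or $h\le1$. Fix $A>C_2/C_1$. Then $k_h*F$ has a valley for all small $h$, and hence for all $h$, because $k_{4h}*F(4x)=4^\gamma k_h*F(x)$.

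In both cases, continuity in $h\in[1,4]$ and this scaling relation give constants $d,M>0$ such that, for every $h$, the function $k_h*F$ has a valley of depth $dh^\gamma$ within $[-Mh,Mh]$.

**The true function.** Let $\chi_0\ge0$ be smooth, supported in $(0,1)$ and equal to $1$ near $1/2$. Define

$$f(x)=\int_0^x\chi_0(t)F'(t-\tfrac12)\,dt.$$

This function is unimodal and Hölder of order $\gamma$, and it is nondecreasing if $p>2$. We have $|f^{(r)}(x)|\lesssim|x-1/2|^{\gamma-r}$ for $r=1,2$. Integrating by parts once on $[0,1]$, and once more on $|x-1/2|>1/j$, shows that the coefficients $f_j=\int_0^1fe_j$ are $O(j^{-1-\gamma})$.

Extend $f$ to $\mathbb R$ by the series $\sum_jf_je_j$, that is, by reflection. The function $f(1/2+t)-f(1/2)-F(t)$ vanishes near $t=0$ and is $O(|t|^\gamma)$. As $|k_h(z)|\lesssim hz^{-2}$, it follows that for $h\to0$,

$$k_h*f(\tfrac12+x)=f(\tfrac12)+k_h*F(x)+O(h),\qquad|x|\le Mh.\tag{7.1}$$

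**The posterior mean.** Restricted to the design, the functions $e_j/\sqrt{n_+}$, for $j\le n$, form an orthonormal basis of $\mathbb R^n$. Every other $e_j$ coincides there with zero or with one of $\pm e_1,\dots,\pm e_n$ (Sniekers and van der Vaart, 2015a). The posterior mean at the design points multiplies the $j$th coordinate $\tilde Y_j$ of the data by

$$\kappa_j=\frac{h^{-p}\Lambda_j}{1+h^{-p}\Lambda_j},\qquad\Lambda_j=\sum_{l\ge0}\big[(2\pi n_+l+\omega_j)^{-p}+(2\pi n_+(l+1)-\omega_j)^{-p}\big].$$

Each bracket decreases in $j\le n$, and hence so does $\kappa_j$. Since $0\le\Lambda_j-\omega_j^{-p}\lesssim n^{-p}$,

$$0\le\kappa_j-\frac1{1+(h\omega_j)^p}\lesssim(hn)^{-p}(1\wedge h\omega_j).$$

Summing against $|f_j|\lesssim j^{-1-\gamma}$ gives, for $h\le1$,

$$\max_i\big|\mathrm E_f\hat f_{n,c}(x_i)-k_h*f(x_i)\big|\lesssim(hn)^{-p}h^\gamma+n^{-\gamma}.$$

The function $k_h*f$ is Hölder of order $\gamma$ uniformly in $h$, so rounding its argument to a design point costs $O(n^{-\gamma})$. We combine this with Eq. 7.1. If $h$ is sufficiently small and $nh$ is sufficiently large, then $\mathrm E_f\hat f_{n,c}$ has a valley of depth $dh^\gamma/2$ at three design points.

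**Noise and width.** Let $\Pi_l$ be the projection onto the first $l$ basis vectors. The coordinates of $\Pi_l\varepsilon$ have variance at most $2l/n_+$. Hence $\max_l\|\Pi_l\varepsilon\|/\sqrt l=O_P(\sqrt{(\log n)/n})$.

The centered posterior mean at the design points is $T(c)=\sum_l(\kappa_l-\kappa_{l+1})\Pi_l\varepsilon$, with $\kappa_{n+1}=0$. By the Cauchy–Schwarz inequality,

$$\sum_l(\kappa_l-\kappa_{l+1})\sqrt l\le\Big(\sum_l\kappa_l\Big)^{1/2}\lesssim h^{-1/2}.$$

This proves the first of the following bounds, which are uniform in $1/n\le h\le1$:

$$\|T(c)\|=O_P\Big(\sqrt{\frac{\log n}{nh}}\Big),\qquad w_n(c)\lesssim\sqrt{\frac{\log n}{nh}}.\tag{7.2}$$

For the second bound we work in the Bayesian model. The error of any linear estimator is the sum of the centered posterior process and an independent centered process. Its expected norm therefore bounds that of the centered posterior.

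Take the estimator $\sum_{j\le l}n_+^{-1/2}\tilde Y_je_j$ with $l=\lceil1/h\rceil$. The first $l$ coefficients of its error are independent normal variables of variance $O(1/n)$. The remaining ones are independent of each other, with variances $c\omega_j^{-p}$. We apply the Salem–Zygmund bound (Kahane, 1985, Chapter 6),

$$\mathrm E\Big\|\sum_{j\le r}a_jZ_je_j\Big\|\lesssim\Big(\log(1+r)\sum_{j\le r}a_j^2\Big)^{1/2},$$

to the first group and to dyadic blocks of the second. Since $cl^{1-p}\asymp1/(nh)$, Markov's inequality gives the bound on $w_n(c)$.

**The estimated scale.** Write $\tilde Y_j=\phi_j+\tilde\varepsilon_j$, where $\phi_j=\sqrt{n_+}\,(f_j+O(n^{-1-\gamma}))$. As in Sniekers and van der Vaart (2015a), each criterion in Eq. 1.3 equals $D_1+D_2+R_n$ up to a constant, where

$$D_1=\sum_j(1-\kappa_j)^r\phi_j^2,\qquad R_n=\sum_j(1-\kappa_j)^r(2\phi_j\tilde\varepsilon_j+\tilde\varepsilon_j^2-1).$$

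For the likelihood-based method $r=1$ and $D_2=\sum_j[-\log(1-\kappa_j)-\kappa_j]$. For the risk-based method $r=2$ and $D_2=\sum_j\kappa_j^2$.

The weights in $R_n$ are monotone in $j$, and $\sum_j\phi_j^2\lesssim n$. Summation by parts and Kolmogorov's maximal inequality give $\sup_c|R_n|=O_P(\sqrt n)$. For $h\le1$,

$$D_1\le\sum_jh\omega_j\phi_j^2\lesssim nh,\qquad D_2\le\sum_j\log(1+h^{-p}\Lambda_j)\lesssim1/h.$$

Comparison with the admissible value $h=n^{-1/2}$ shows that $D_1+D_2=O_P(\sqrt n)$ at $\hat c_n$.

Let $\hat h$ be the corresponding bandwidth. Since $D_2\ge\frac18\#\{j\le n:h\omega_j\le1\}$, we obtain $1/\hat h=O_P(\sqrt n)$. For a fixed $j$ with $f_j\ne0$ we have $D_1\gtrsim n(1-\kappa_j)^2$. Hence this $\kappa_j$ tends to one, and $\hat h\to0$ in probability.

Because $\gamma<1/2$, both quantities in Eq. 7.2 are $o_P(\hat h^\gamma)$ at $\hat c_n$. With probability tending to one, $\hat f_{n,\hat c_n}$ therefore has a valley deeper than $2Lw_n(\hat c_n)$. Then every function in the band has a valley. This proves Theorem 4.

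## 8 Technical results

**Lemma 11.** *Let $O$ be the centered Gaussian process with covariance $e^{-|r-r'|}$, and let $z$ be a positive continuous function on an interval $I$. Then*

$$\Pr\big(|O(r)|<z(r)\text{ for all }r\in I\big)\le\exp\Big(-\frac32\int_Ie^{-z(r)^2/2}\,dr\Big).$$

PROOF. First let $z$ be constant. The semigroup of $O$ killed on leaving $(-z,z)$ is self-adjoint on $L_2(N(0,1))$. Its norm at time $t$ is $e^{-\lambda t}$, for $\lambda$ the principal Dirichlet eigenvalue. The principal eigenfunction equals $\lambda$ times its image under the Green operator. Evaluating this at its maximum shows that $1/\lambda$ is at most the largest mean exit time. With $x=z^2/2$, this mean exit time is

$$\int_0^ze^{u^2/2}\int_0^ue^{-v^2/2}\,dv\,du=\sum_{j\ge1}\gamma_j\frac{x^j}{j!},\qquad\gamma_1=1,\quad\gamma_{j+1}=\frac{2j}{2j+1}\gamma_j.$$

The $\gamma_j$ decrease, with $\gamma_2=2/3$ and $\gamma_3=8/15$. The sum minus $\frac23e^x$ is therefore at most $-\frac23+\frac x3-\frac{x^3}{45}<0$. Hence $\lambda\ge\frac32e^{-z^2/2}$.

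For general $z$, partition a compact subinterval of $I$, and on each piece replace $z$ by its maximum. By stationarity and the Markov property, the probability is bounded by the product of the norms of the killed semigroups. Now refine the partition and let the subinterval increase to $I$. ∎

**Lemma 12.** *For $p>1$ the function $k(x)=\pi^{-1}\int_0^\infty(1+\omega^p)^{-1}\cos(\omega x)\,d\omega$ is even, bounded and continuous, with $k(x)=O(x^{-2})$ and $\int k=1$. If $p>2$, it takes negative values. If $p<2$, then $k(x)\asymp(1+|x|)^{-1-p}$.*

PROOF. The function $1/(1+|\omega|^p)$ is integrable and continuously differentiable, with an integrable second derivative. This gives the first assertions. For $p>2$ it is $1+o(\omega^2)$ at zero, which is impossible for the characteristic function of a probability density. For $p<2$ the claim follows from Linnik's formula (see Kotz et al., 1995),

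$$k(x)=\frac{\sin(\pi p/2)}\pi\int_0^\infty\frac{v^pe^{-v|x|}}{1+2v^p\cos(\pi p/2)+v^{2p}}\,dv,$$

in which the denominator is of the order $1+v^{2p}$. ∎
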